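# Choosing Where to Sample Can Cost All Coverage: Lower Bounds for Guide Reuse in Score-Guided Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

SCOPE (Moslemi, Liang and Shahbaba, 2026) uses $m$ guide observations twice: to choose at most $r$ of $D$ parameter directions for posterior sampling, and to calibrate a prediction region. Its coverage bound charges for every subspace that might have been chosen, so the spectral rule it actually uses could be much safer. We show that in the worst case it is not. Our examples condition on a designed training set and treat retained states as independent draws from the slice posterior. For a simple network with $N_s$ retained states and $D,m\ge Cr$, the complete procedure can lose coverage of order $\min\{1,\sqrt{D\min(r,N_s)/m}\}$. For $N_s\le D$ and large $m$, this is sharp up to $\sqrt{\log m}$. We then study Bayesian linear regression with Gaussian inputs, $D\log^3D\le m\ll rD$, $r\le D/2$ and $N_s\ge r$. With two-point noise, coverage tends to zero, although refitting all $D$ coefficients on the guide set would be asymptotically valid. With correctly specified noise and nominal coverage at least 85%, the largest loss over all rank-$r$ subspace rules has exact order $(D/m)^{1/3}$. SCOPE attains it with a boundary kernel of that bandwidth.

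## 1 Introduction

Split-conformal prediction is valid when the score is fixed before the calibration data are seen. SCOPE (Moslemi, Liang and Shahbaba, 2026; hereafter MLS) departs from this requirement in a way that looks mild. Its guide observations never enter the posterior. They decide which directions are sampled by MCMC and which are left to a variational approximation, and they then set the threshold.

MLS bound the resulting coverage loss by $O(\sqrt{W\log m/m})$, where
$$W=Dr+N_sr+N_s+1.$$
Their argument allows an arbitrary basis and arbitrary retained states. They propose using the restrictions imposed by score guidance, the sampler and the energy guard to sharpen it. There is reason for hope, since the basis consists of eigenvectors of a weighted gradient matrix and is not optimised to shrink the region.

We show that these eigenvectors already overfit at the worst-case rate. Suppose the whitened gradients are isotropic Gaussian vectors. A guide gradient then has more energy in the selected subspace than a fresh gradient, by a relative amount of order $\sqrt{D/m}$. That energy has relative fluctuations of order only $r^{-1/2}$. Calibration responds to the ratio of the two, which is $\sqrt{rD/m}$.

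We prove four results. The coverage results hold under the conventions of Section 3, and the lower bounds for SCOPE include its pilot, completion, guard and anchor selection.

1. **The worst-case rate.** For a fixed network with $N_s\le D$ and $D\ge Cr$, the worst-case loss is $\sqrt{D\min(r,N_s)/m}$ for large $m$, up to constants and a factor $\sqrt{\log m}$.

2. **An inflation law for adaptive weights.** For isotropic Gaussian vectors and $m\ll rD$, weighted PCA inflates the energy of nearly every observation in proportion to its weight. This holds simultaneously for all sufficiently spread-out weights.

3. **Zero coverage with $m\gg D$.** In a misspecified linear regression with growing rank, SCOPE's coverage tends to zero. So does that of every rule attaining a fixed fraction above $\sqrt{1-\alpha}$ of the optimal sensitivity gain. This threshold is sharp.

4. **A cube-root law under correct specification.** In the same regression with Gaussian noise and $\alpha\le0.15$, no rank-$r$ rule loses more than order $(D/m)^{1/3}$. Boundary weighting with a narrow bandwidth attains this order.

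## 2 Related Work

**Calibration after tuning.** Yang and Kuchibhotla (2025) bound the loss from selecting among finitely many scores. Liang, Zhu and Barber (2024) exhibit this loss experimentally and correct it. Bai et al. (2022) and Zeng et al. (2025) give complexity upper bounds for parametric families, and the bound of MLS is of this kind. Undercoverage has been proved for linear quantile regression, at order $D/m$ (Bai et al., 2021), and for class quotas fitted on calibration data (Chopra, 2026). We know of no earlier coverage lower bound for spectral subspace selection.

**In-sample bias of principal components.** Principal component scores are known to be larger in sample than out of sample. Lee, Zou and Wright (2010) quantify this in spiked models with dimension proportional to sample size, and Jung (2017) treats much larger dimensions. Moscovich and Rosset (2022) show that unsupervised preprocessing biases cross-validation. In our examples the inflation vanishes, yet it still separates guide points from new points, and the weights may depend on the data. The scale $\sqrt{\text{parameters}/m}$ is familiar from tracing attacks (Dwork et al., 2015). There an adversary chooses the test statistic, whereas here it must be SCOPE's own predictive density.

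**Random matrix tools.** We use the semicircle limit of Bai and Yin (1988). Our comparison of Wishart and Wigner matrices exposes one column at a time, as do Bubeck and Ganguly (2018). Uniformity over weights follows Milman's (1971) proof of Dvoretzky's theorem, with a restricted Lipschitz constant as in Aubrun, Szarek and Werner (2011).

## 3 Problem Setup

**Data roles.** A fixed training set defines the posterior of $\theta\in\mathbb R^D$. The guide observations $(X_i,Y_i)_{i\le m}$ and a new observation $(X,Y)$ are i.i.d. As in Theorem 1 of MLS, we condition on the training set and do not require it to come from the same law.

**The procedure.** Let $\Sigma$ be the mean-field variational covariance. Let $H$ be the prior precision plus the Gauss–Newton matrix. SCOPE runs the following steps at two anchors $\theta_\star$, the variational mean and the posterior mode.

1. Compute the scores $s_i=-\log p_{\theta_\star}(Y_i\mid X_i)$ and their empirical $(1-\alpha)$-quantile $q_0$. Set $\omega^{(0)}_i\propto\exp\{-(s_i-q_0)^2/2h^2\}$, with total weight one and $h=\max\{c_h\operatorname{MAD}(s),h_{\min}\}$.

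2. For the current weights $\omega$, form
$$M(\omega)=\sum_i\omega_iH^{-1/2}\nabla s_i\nabla s_i^\top H^{-1/2}.$$
Take the fewest leading eigenvectors that carry a fraction $\eta$ of the trace, but at most $r$. Multiplying them by $H^{-1/2}$ gives the basis $B$.

3. Draw $N_0$ pilot states from the posterior restricted to the slice $\theta_\star+Ba$. Each state marks the guide points whose score is at most that state's empirical $(1-\alpha)$-quantile. If point $i$ is marked by a fraction $\nu_i$ of the states, put $u_i=4\nu_i(1-\nu_i)$. Unless $u=0$, repeat Step 2 with $\omega=\lambda\omega^{(0)}+(1-\lambda)u/\sum_iu_i$.

4. Draw $a_1,\dots,a_{N_s}$ from the slice posterior and independent $e_s\sim\mathcal N(0,\Sigma)$. The predictive $\widehat p$ averages $p_\theta$ over the $2N_s$ points
$$\theta_\star+Ba_s\pm\gamma_s\Pi e_s,\qquad \Pi=I-B(B^\top\Sigma^{-1}B)^{-1}B^\top\Sigma^{-1}.$$

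All our posteriors are Gaussian with precision $H$. The guard factor $\gamma_s$ of MLS then lies in $[2^{-9},1]$. It is a function of $(\Pi e_s)^\top H\,\Pi e_s$ and an independent $\chi^2_{D-\operatorname{rank}B}$ variable.

The candidate with the larger guide log-likelihood is kept. Let $\widehat\ell$ be the $j$th smallest value of $\widehat p(Y_i\mid X_i)$, where $j=\lfloor\alpha(m+1)\rfloor$. The region is $\{y:\widehat p(y\mid x)\ge\widehat\ell\}$, and its *coverage loss* is
$$L=1-\alpha-\Pr\{\widehat p(Y\mid X)\ge\widehat\ell\}.$$
The probability includes the algorithm's randomness.

**Conventions.** Anchors are computed exactly, and retained states are independent draws from the slice posterior. That posterior is standard normal in our examples. At each problem size, sufficiently thinned MALA therefore reproduces our probabilities to any accuracy.

Unless stated otherwise, $\alpha,\eta\in(0,1)$, $\lambda\in(0,1]$, $N_0\ge2$ and $c_h,h_{\min}>0$ are fixed. This includes the defaults of MLS, where $\eta=0.9$. Constants $c,C>0$ may depend on these settings and may change between lines. We write $\varphi_v$ for the $\mathcal N(0,v)$ density, $\varphi=\varphi_1$, and $\mathbf 1$ for the all-ones vector. "With high probability" means with probability tending to one.

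## 4 How Guidance Moves the Guide Scores

The pilot makes the weights depend on the gradients in a complicated way. We handle this by treating all weight vectors at once.

Let $g_1,\dots,g_m$ be i.i.d. $\mathcal N(0,I_d)$. For a rank-$r$ orthogonal projector $P$, define the *inflation*
$$\xi_i(P)=\|Pg_i\|^2/r-1.$$
Let $Z$ be a symmetric $d\times d$ matrix with zero diagonal and independent standard normal entries above it. Let $\kappa$ be the expected average of the $r$ largest eigenvalues of $Z/\sqrt d$. Then $0\le\kappa\le2$. By the semicircle law, $\kappa$ is bounded away from zero when $\limsup r/d<1$.

**Theorem 1 (Weights become inflation).** *Let $d\to\infty$ with $r\le d\le m$ and $m/(rd)\to0$. Let $\delta\to0$ be positive and fix $\tau\in(0,1/2)$. Eventually, both statements below hold with probability at least $1-e^{-m}$.*

*(i) For every unit vector $w$ with $\sqrt d\,\|w\|_\infty\le\delta/\tau$, every leading rank-$r$ eigenprojector $P$ of $\sum_iw_ig_ig_i^\top$ satisfies*
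$$\#\{i:|\xi_i(P)-\kappa\sqrt d\,w_i|>\tau\delta\}\le\tau d/\delta^2.$$

*(ii) Every rank-$r$ projector $P$ satisfies $\#\{i:|\xi_i(P)|>3\delta\}\le d/\delta^2$.*

For example, spreading the weight evenly over $n\gg d$ observations inflates nearly all of them by about $\kappa\sqrt{d/n}$, however they were selected. Part (ii) says that no subspace inflates that many observations by much more.

## 5 Results

### 5.1 The Worst-Case Rate Is Attained

Consider a network that applies one linear unit to two input blocks and scales the second output:
$$p_\theta(y\mid x)=\varphi\big(y-b^\top x'-v\,b^\top x''\big),\qquad \theta=(b,v)\sim\mathcal N(0,I_D),\quad x=(x',x'').\tag{1}$$
Put $r_*=\min\{r,N_s\}$.

**Theorem 2 (Lower bound for guide reuse).** *There are $c,C>0$, depending only on $\alpha$ and $\eta$, with the following property. For all $r,N_s\ge1$ and $D,m\ge Cr$, there are a training set and a data law for which SCOPE with model (1) has*
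$$L\ge c\min\Big\{1,\sqrt{Dr_*/m}\Big\}.$$

**Corollary 1 (Sharpness).** *Fix model (1) with $D\ge Cr$ and $N_s\le D$. For all sufficiently large $m$, the supremum over training sets and data laws satisfies*
$$c\sqrt{Dr_*/m}\le\sup L\le6\sqrt{Dr_*\log m/m}.$$

For $r\le N_s\le D$, the count $W$ of MLS is at most $4Dr$. No distribution-free analysis of SCOPE can therefore improve their rate in this range by more than $\sqrt{\log m}$.

### 5.2 Coverage Can Vanish in Linear Regression

Now take $p_\theta(y\mid x)=\varphi(y-\theta^\top x)$, the prior $\mathcal N(0,I_D)$, and the single training observation $(\sqrt D\,\mathbf 1,0)$. Then
$$\theta_\star=0,\qquad H=I+D\,\mathbf 1\mathbf 1^\top,\qquad\Sigma=I/(1+D).$$
Mean-field inference badly understates the uncertainty of this posterior, so sampling a subspace is useful.

Put $d=D-1$ and $X=g/\sqrt r$, where $g$ is standard normal on $\mathbf 1^\perp$. We let $D\to\infty$ with
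$$m\ge D\log^3D,\qquad \frac m{rD}\to0,\qquad\limsup\frac rD<\eta,\qquad N_s\ge r.\tag{2}$$
With $\eta=0.9$ and $r=\lfloor D/2\rfloor$, this allows every $m$ with $D\log^3D\le m\ll D^2$.

**Theorem 3 (Collapse).** *Assume (2), and let $Y$ be uniform on $\{-2,2\}$ and independent of $X$. Then the coverage of SCOPE tends to zero.*

For comparison, refit all $D$ coefficients on the guide set by any method, and calibrate $|y-\widehat\theta^\top x|$ on that same set. These regions have VC dimension $O(D)$, so the loss is $O(\sqrt{D/m})\to0$.

Changing the spectral rule slightly does not help. A *subspace rule* replaces Steps 1–3 by any measurable, possibly randomised, choice of a rank-$r$ projector $P$ within the gradient span $\mathbf 1^\perp$. Step 4 is run once and the region is calibrated as before.

Proposition 1 of MLS says that the leading eigenvectors maximise the sensitivity $\operatorname{tr}(PM)$. With $M=M(\omega^{(0)})$, we measure a rule by its gain over a uniformly random subspace:
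$$\varrho(P)=\frac{\operatorname{tr}(PM)-(r/d)\operatorname{tr}M}{\max_{P'}\operatorname{tr}(P'M)-(r/d)\operatorname{tr}M}.$$

**Proposition 1 (A threshold for all rules).** *In the setting of Theorem 3, fix $\varrho_0\in(0,1)$.*

*(i) If $\varrho_0>\sqrt{1-\alpha}$, every subspace rule with $\Pr\{\varrho(P)\ge\varrho_0\}\to1$ has coverage tending to zero.*

*(ii) If $\varrho_0<\sqrt{1-\alpha}$, some subspace rule has $\varrho(P)\to\varrho_0$ in probability and coverage at least $1-\alpha/(1-\varrho_0^2)-o(1)$, which is bounded away from zero.*

### 5.3 Boundary Weighting Can Be Least Favourable Under a Correct Model

The preceding examples use tied or nearly tied anchor scores. We now keep the linear regression and make the likelihood correct.

**Theorem 4 (Cube-root law).** *Assume (2) and $\alpha\le0.15$. Let $Y\sim\mathcal N(0,1)$ be independent of $X$, and put $\delta=(d/m)^{1/3}$. Eventually:*

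*(i) every subspace rule has $|L|\le C\delta$;*

*(ii) SCOPE with its rank fixed at $r$ and bandwidth $h=\delta$ has $L\ge c\delta$.*

The exponent balances two effects. A kernel of width $h$ selects about $mh$ points and, by Theorem 1, moves their scores by about $\sqrt{d/(mh)}$. They cross the boundary when this shift is comparable to $h$, that is, when $h^3\asymp d/m$.

## 6 Discussion and Conclusion

When $N_s\ge r$ and $D\ge Cr$, a distribution-free guarantee for guide reuse requires $m\gg rD$. Keeping the guide data out of the posterior does not remove this cost. Independent calibration, as in SCOPE/Split, does.

The examples have limits. They use isotropic gradients and a designed training set. In Theorem 2, the training set and data law depend on $m$. Theorems 3 and 4 need a growing rank, and Theorem 4 needs a shrinking bandwidth. We have not evaluated the constants, and nothing here contradicts the near-nominal coverage that MLS observe on their benchmarks. The corresponding rates when training and guide data share one law remain open.

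## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $G$ have rows $g_i^\top$. Define
$$T(w)=\sum_iw_i(g_ig_i^\top-I),\qquad K(w)=\max_P\frac{\langle w,\xi(P)\rangle}{\sqrt d}.$$
By Ky Fan's principle, $K(w)$ is the average of the $r$ largest eigenvalues of $T(w)/\sqrt d$. It is subadditive and positively homogeneous.

**Lemma 1.** *Assume the growth conditions of Theorem 1. Let $\beta\to0$ and $\mathcal W=\{w:\|w\|\le1,\ \sqrt d\,\|w\|_\infty\le\beta\}$. For each fixed $\epsilon>0$, eventually*
$$\Pr\Big\{\sup_{w\in\mathcal W}\big|K(w)-\kappa\|w\|\big|>\epsilon\Big\}\le e^{-m}.$$

*Proof.* **One weight vector.** Take any deterministic sequence $w\in\mathcal W$. Put $\Lambda=\operatorname{diag}(w)$ and $\Gamma=G^\top\Lambda^2G$. For any fixed $w'$, Bernstein's inequality on a $1/4$-net of the sphere gives
$$\|T(w')\|\le C\big(\sqrt d\,\|w'\|+d\|w'\|_\infty\big)$$
with probability at least $1-2e^{-d}$. Taking $w'_i=w_i^2$ gives $\|\Gamma-\|w\|^2I\|\le C\beta$. On this event, every leading principal block $\Gamma_k$ satisfies
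$$\big\|\Gamma_k^{1/2}-\|w\|I\big\|\le\beta':=\sqrt{C\beta}.\tag{3}$$

Write $G_k$ for column $k$ of $G$, and $G_{<k}$ for the preceding columns. Take a polar decomposition $\Lambda G_{<k}=O_k\Gamma_{k-1}^{1/2}$, where $O_k$ has orthonormal columns. Then $z_k=O_k^\top G_k$ is standard normal and independent of $G_{<k}$. The part of column $k$ of $T(w)$ above the diagonal equals $\Gamma_{k-1}^{1/2}z_k$.

Build $Z$ with the $z_k$ as its columns above the diagonal. The strictly upper triangular part of $T(w)-\|w\|Z$ has columns $(\Gamma_{k-1}^{1/2}-\|w\|I)z_k$. Replace each coefficient matrix that violates (3) by zero, and call the result $\Xi$. With high probability nothing is replaced.

For unit vectors $a,a'$, the quantity $a^\top\Xi a'$ is a sum of conditionally Gaussian martingale differences whose conditional variances total at most $\beta'^2$. A net argument gives $\|\Xi\|\le C\beta'\sqrt d$ with high probability. The diagonal entries of $T(w)$ have bounded fourth moments, so their largest absolute value is $O_P(d^{1/4})$. Hence
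$$\big\|T(w)-\|w\|Z\big\|=o_P(\sqrt d).$$
The average of the top $r$ eigenvalues of $Z$ has bounded variance, by Gaussian concentration. Thus $K(w)-\kappa\|w\|\to0$ in probability. The sequence was arbitrary, so this convergence is uniform over deterministic $w\in\mathcal W$.

**Concentration.** Put $N(G)=\max_P\|\Lambda GP\|_F$. This function is $d^{-1/2}$-Lipschitz and is at most $\sqrt{r\|\Gamma\|}$. Its median is therefore at most $1.5\sqrt r$, and
$$\Pr\{N(G)>2\sqrt r\}\le e^{-rd/8}.$$
If $N(G),N(G')\le2\sqrt r$, then
$$\big|\operatorname{tr}P(G^\top\Lambda G-G'^\top\Lambda G')\big|=\big|\langle G-G',\Lambda(G+G')P\rangle\big|\le4\sqrt r\,\|G-G'\|_F.$$
So $K(w)$ is $4/\sqrt{rd}$-Lipschitz in $G$ on this set. Apply Gaussian concentration to a Lipschitz extension, whose median is $\kappa\|w\|+o(1)$ by the first step. For fixed $t\in(0,1/2)$, eventually every $w\in\mathcal W$ satisfies
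$$\Pr\{|K(w)-\kappa\|w\||>t\}\le3e^{-ct^2rd}.$$

**Uniformity.** The set $\mathcal W$ is a symmetric convex body. It has a subset $\mathcal W_0$ of size at most $(3/t)^m$ with $\mathcal W\subset\mathcal W_0+t\mathcal W$. Since $m=o(rd)$, the error is at most $t$ throughout $\mathcal W_0$ with probability at least $1-e^{-m}$.

On that event, subadditivity gives $\sup_{\mathcal W}K\le3+t\sup_{\mathcal W}K$, so $\sup_{\mathcal W}K\le6$. Moving from $w$ to its net point changes $K$ by at most $6t$ and $\kappa\|w\|$ by at most $2t$. Take $t\le\epsilon/9$. ∎

To prove the theorem, apply Lemma 1 with $\beta=\delta/\tau$ and $\epsilon=\tau^4/16$. Write $x=\xi(P)/\sqrt d$.

For (i), we have $\langle w,x\rangle=K(w)\ge\kappa-\epsilon$. Let $w'\in\mathcal W$ and $s=\sqrt\epsilon$. Since $(w+sw')/2\in\mathcal W$,
$$\langle w+sw',x\rangle\le\kappa\|w+sw'\|+2\epsilon\le\kappa\big(1+s\langle w,w'\rangle+s^2/2\big)+2\epsilon.$$
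Subtracting gives
$$\langle w',x-\kappa w\rangle\le s+3\epsilon/s=\tau^2.$$
If (i) failed, choose $\lceil\tau d/\delta^2\rceil\le d/\delta^2$ violating indices. Let $w'$ equal $(\delta/\sqrt d)\operatorname{sign}(x_i-\kappa w_i)$ on them and zero elsewhere. Then $w'\in\mathcal W$ and $\langle w',x-\kappa w\rangle>\tau^2$, a contradiction.

If (ii) failed, the same construction on $\lfloor d/\delta^2\rfloor$ violating indices, with the signs of $x_i$, would give $K(w')\ge3-o(1)$. This contradicts $K(w')\le2+\epsilon$. ∎

### A.2 Proof of Theorem 2

For a nonzero positive semidefinite $r\times r$ matrix $A$, let $F_A$ be the distribution function of $g^\top Ag$ with $g\sim\mathcal N(0,I_r)$. Chernoff's bound and $\det(I+2tA)\ge1+2t\operatorname{tr}A$ give the standard estimate
$$F_A(x\operatorname{tr}A)\le\sqrt{ex}.\tag{4}$$

**Lemma 2.** *(a) If $F_A(t)\in[\alpha/2,(1+\alpha)/2]$ and $\delta>0$, then*
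$$F_A((1+\delta)t)-F_A(t)\ge c\min\{1,\ \delta\operatorname{tr}A/\|A\|_F\}.$$
*(b) For all $t$ and $0<s\le1$, we have $F_A(t)-F_A(s^2t)\le2\sqrt r\,(1-s)$.*

*Proof.* (a) The form has mean $\operatorname{tr}A$ and variance $2\|A\|_F^2$. Chebyshev's inequality gives $t\ge\operatorname{tr}A-C\|A\|_F$. A second application gives
$$F_A(t+C'\|A\|_F)\ge(3+\alpha)/4\ge(1+c)F_A(t).$$
The set $\{(g,t):g^\top Ag\le t\}$ is convex, so $F_A$ is log-concave by Prékopa's theorem. Therefore
$$\log\frac{F_A((1+\delta)t)}{F_A(t)}\ge\min\Big\{1,\frac{\delta t}{C'\|A\|_F}\Big\}\log(1+c).$$
Finally, $t\ge c\operatorname{tr}A$ by (4).

(b) The difference is at most the total variation distance between $\mathcal N(0,s^2I_r)$ and $\mathcal N(0,I_r)$. By Pinsker's inequality this is at most $\min\{1,\sqrt{r/2}\log(1/s)\}\le2\sqrt r(1-s)$. ∎

**Construction.** Let $G$ be an $m\times d$ standard Gaussian matrix, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. As $d\to\infty$ and $d/m\to0$, the spectral distribution of $(G^\top G-mI)/\sqrt{md}$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). That law puts mass greater than $1/3$ above $1/2$. Hence there is an absolute constant $C_0\ge1$ such that
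$$\operatorname{median}(\sigma_r)\ge\sqrt m+\sqrt d/5\quad\text{if } d\ge\max\{C_0,4r\},\ m\ge C_0d.\tag{5}$$

Set $d=\min\{D-2,\lfloor m/C_0\rfloor\}$. By choosing the theorem's constant $C$, we may make $d/r$ as large as needed. Identify $\mathbb R^d$ with a subspace of $\mathbf 1^\perp\subset\mathbb R^{D-1}$.

For $\varepsilon>0$, use the single training observation $x'=\varepsilon^{-2}\mathbf 1$, $x''=0$, $y=0$. Both anchors are zero, and
$$H=\operatorname{diag}\big(I+\varepsilon^{-4}\mathbf 1\mathbf 1^\top,\ 1\big),\qquad\Sigma=\operatorname{diag}\big((1+\varepsilon^{-4})^{-1}I,\ 1\big).$$
The data law is
$$X'=\varepsilon^4g,\qquad X''=\varepsilon g,\qquad Y=2+\varepsilon^3\zeta,$$
where $g\sim\mathcal N(0,I_d)$ and $\zeta\sim\operatorname{Unif}[0,1]$ are independent. We let $\varepsilon\to0$ with all dimensions fixed. It suffices to bound the limiting loss along a subsequence.

**Basis and pilot.** The whitened gradients are $-\varepsilon^4Y_i(g_i,0)$, and the kernel weights tend to $1/m$. Thus $\varepsilon^{-8}M\to4G^\top G/m$. Let $S=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, and let $V$ hold the corresponding eigenvectors of $G^\top G$.

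Almost surely these eigenvalues are simple and the spectral-mass rule has no tie. So the rank stabilises at a value $\widehat r\le r$ determined by $G^\top G$. The basis converges to the first $\widehat r$ columns of $V$, up to signs that we absorb into the $a_s$.

On the slice $v=0$, so every pilot residual is $2+\varepsilon^3\zeta_i+O(\varepsilon^4)$. For small $\varepsilon$, all pilot states order the guide points in the same way. Hence $u=0$ and the basis is unchanged.

**Predictive.** Here $\Pi=I-BB^\top$. The $b$-part of $\Pi e_s$ is $O(\varepsilon^2)$, and its $v$-coordinate $n_s$ is standard normal. The two antithetic means are $\pm\varepsilon\gamma_sn_sa_s^\top B^\top g+O(\varepsilon^3)$. Since $\varphi''(2)=3\varphi(2)$,
$$\widehat p(Y\mid X)=\varphi(2)\Big[1+\tfrac32\varepsilon^2g^\top BAB^\top g\Big]+O_P(\varepsilon^3),\qquad A=\frac1{N_s}\sum_s\gamma_s^2n_s^2a_sa_s^\top.\tag{6}$$

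By rotational symmetry within $\mathbf 1^\perp$, the law of $(\gamma_s,n_s)_s$ given the data and the $a_s$ depends only on $\varepsilon$ and the rank. Pass to a subsequence along which these laws converge for each rank. In the limit, each candidate's $A$ depends on $G$ only through $\widehat r$. Pad it with zeros to size $r\times r$.

By (6), anchor selection keeps the candidate with the larger value of $\sum_ig_i^\top VAV^\top g_i=\operatorname{tr}(AS^2)$. Ties have probability zero. The selected $A$ therefore depends on $G$ only through $G^\top G$. Consequently, $U=GVS^{-1}$ is a uniform orthonormal $r$-frame independent of $(S,A)$.

Put $Q_i=g_i^\top VAV^\top g_i$. The new point's quadratic form has the continuous conditional distribution function $F_A$. So the limiting miscoverage is $\mathbb EF_A(Q_{(j)})$.

**Coupling with an independent sample.** Write $SAS=O\operatorname{diag}(\beta_l)O^\top$. For an independent $r\times r$ standard Wishart matrix $\Omega$ with $m$ degrees of freedom, write $\Omega^{1/2}A\Omega^{1/2}=O'\operatorname{diag}(\beta'_l)O'^\top$. List both spectra in decreasing order, and set
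$$G'=UOO'^\top\Omega^{1/2}.$$
The frame $UOO'^\top$ is uniform and independent of $(S,A,\Omega)$. Thus $G'$ is an $m\times r$ standard Gaussian matrix independent of $(S,A)$. With $Q'_i=g_i'^\top Ag'_i$,
$$Q_i=\sum_l\beta_l(UO)_{il}^2,\qquad Q'_i=\sum_l\beta'_l(UO)_{il}^2.$$

Let $\sigma'=\max\{\|G'\|,\sqrt m\}$, and let $\lambda_l(A)$ be the ordered eigenvalues of $A$. The min–max principle gives $\beta_l\ge\sigma_r^2\lambda_l(A)$ and $\beta'_l\le\sigma'^2\lambda_l(A)$. Hence
$$Q_{(j)}\ge(\sigma_r/\sigma')^2\,Q'_{(j)}.\tag{7}$$
Moreover, $R=F_A(Q'_{(j)})$ has the $\operatorname{Beta}(j,m+1-j)$ law, whose mean is at least $\alpha-1/m$.

**The gain.** The variables $\sigma_r$ and $\sigma'$ are independent and 1-Lipschitz, so each has variance at most one. By (5) and $\mathbb E\sigma'\le\sqrt m+\sqrt r+1$,
$$\mu:=\mathbb E(\sigma_r-\sigma')\ge\sqrt d/6.$$
For $d/r$ large enough, each of the following events has probability at least $0.9$.

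- We have $(\sigma_r/\sigma')^2\ge1+\sqrt{d/m}/7$. This follows by Chebyshev's inequality from $\sigma_r-\sigma'\ge\sqrt d/7$ and $\sigma'\le2\sqrt m$.
- We have $R\in[\alpha/2,(1+\alpha)/2]$.
- We have $\widehat r=r$, because $r\|G\|^2\le9rm<\eta md/2\le\eta\|G\|_F^2$.
- If $\widehat r=r$, both candidates satisfy $\operatorname{tr}A/\|A\|_F\ge c\sqrt{r_*}$.

For the last event, put $A_0=N_s^{-1}\sum_sn_s^2a_sa_s^\top$, so that $2^{-18}A_0\preceq A\preceq A_0$. Applying (4) first to the $a_s$ and then to the $n_s$ gives $\operatorname{tr}A_0\ge cr$ with probability at least $0.99$. Also
$$\mathbb E\|A_0\|_F^2\le r+9r^2/N_s\le10r^2/r_*,$$
so Markov's inequality bounds the denominator.

All four events hold with probability at least $0.6$. On them, (7) and Lemma 2(a) give
$$F_A(Q_{(j)})-R\ge c\min\{1,\sqrt{r_*d/m}\}.$$

On every outcome, Lemma 2(b) bounds the negative part of $F_A(Q_{(j)})-R$ by $2\sqrt{r/m}\,(\sigma'-\sigma_r)_+$. The inequality $(-x)_+\le(x-\mu)^2/(4\mu)$ gives $\mathbb E(\sigma'-\sigma_r)_+\le3/\sqrt d$. The limiting loss is therefore at least
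$$c\min\{1,\sqrt{r_*d/m}\}-6/\sqrt m-1/m.$$
The first term is at least $c\sqrt{d/m}$, so it absorbs the others when $d$ exceeds a constant. Finally, either $d\ge D/2$ or $d\ge m/(2C_0)$. Both cases give the stated bound. ∎

### A.3 Proof of Corollary 1

The lower bound is Theorem 2. For the upper bound we follow MLS (Theorem 1 and Appendix A.5).

A family defined by one formula of the real exponential field, with $W$ real parameters, cuts out at most $C_1n^W$ subsets of any $n$ points. Here $C_1$ depends only on the formula (Aschenbrenner et al., 2016, Theorem 1.1). If such a family contains the fitted region, MLS obtain
$$L\le2\sqrt{2(\log C_1+W\log m)/m}.$$

Their family has $W=Dr+N_sr+N_s+1$. To make $C_1$ independent of the training set, allow every full-rank $B$, and append the anchors, $\Sigma$ and the raw draws $e_s$ to each observation as fixed coordinates. Finite unions over anchors and ranks only change $C_1$.

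Alternatively, the level sets of all equal mixtures of $2N_s$ model densities form a containing family with $W=2N_sD+1$. For $N_s\le D$, the smaller of the two counts is at most $4Dr_*$. Since $2\sqrt8<6$, the claim follows. ∎

### A.4 Common Steps for the Linear Model

Identify $\mathbf 1^\perp$ with $\mathbb R^d$. There $H$ is the identity and
$$M(\omega)=r^{-1}\sum_i\omega_iY_i^2g_ig_i^\top.$$
Theorem 1 thus applies with $w$ the unit vector proportional to $(\omega_iY_i^2)_i$. We analyse one candidate. Each error probability or expectation below can be summed over the two candidates, so anchor selection does not affect the conclusions.

**Predictive density.** Suppose the projector $P$ has rank $r$. Then $\Pi=I-P$, and the expectation of $\varphi(y-a_s^\top B^\top x)$ over $a_s$ is $\varphi_{1+\|Px\|^2}(y)$. Since $\varphi\le1$ and $|\varphi'|\le1$, sampling and completion contribute root-mean-square errors of at most $N_s^{-1/2}$ and $\|x\|/\sqrt{1+D}$.

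We also have $|\partial_v\varphi_v|\le1$ for $v\ge1$, and a new point's inflation has mean zero and variance $2/r$. It follows that
$$\mathbb E\big[\widehat p(Y_i\mid X_i)-\varphi_{2+\xi_i(P)}(Y_i)\big]^2\le\frac Cr,\qquad\mathbb E\big[\widehat p(Y\mid X)-\varphi_2(Y)\big]^2\le\frac Cr.$$
When the rank is adaptive, these expectations are restricted to the event that it equals $r$. For fixed $t>0$, Chebyshev's inequality and $1/r=o(d/m)$ show that either error satisfies
$$\Pr\{|\text{error}|>t\delta\}=o\big(d/(m\delta^2)\big).\tag{8}$$

**Pilot weights.** Suppose the pilot basis has rank $r$, and let $\theta_1,\theta_2$ be two pilot states. Condition (2) forces $r\to\infty$, so $\theta_1/\sqrt r$ and $\theta_2/\sqrt r$ are asymptotically orthonormal. The population law of the two residuals therefore converges to that of $(Y-Z_1,Y-Z_2)$, with independent standard normal $Z_1,Z_2$.

Slabs in $\mathbb R^{d+1}$ and their pairwise symmetric differences have VC dimension $O(d)=o(m)$. Their empirical frequencies thus converge uniformly. Both residual thresholds tend to the $(1-\alpha)$-quantile of $|Y-Z_1|$, and the two states disagree on a fraction of the guide points that tends to a positive constant. Each such point has $u_i\ge2/N_0$. With high probability, therefore,
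$$\max_i\frac{u_i}{\sum_ku_k}\le\frac Cm.\tag{9}$$

### A.5 Proof of Theorem 3

Put $\delta=\sqrt{d/m}$. We first record a sufficient condition.

**Collapse criterion.** *Suppose that, with high probability, the rank is $r$ and at least $(1-\alpha+c)m$ guide points have $c\delta\le\xi_i\le1$. Then coverage tends to zero.*

Indeed, $\partial_v\varphi_v(2)$ is bounded below by a positive constant on $[2,3]$. By (8), all but $o_P(m)$ of these points have predictive density at least $\varphi_2(2)+c'\delta$. Hence $\widehat\ell\ge\varphi_2(2)+c'\delta$ with high probability. By (8) again, the new point has density $\varphi_2(2)+o_P(\delta)$.

**The cap binds.** Let $w\ge0$ be any unit vector with $\|w\|_\infty\le C/\sqrt m$. Then $\sum_iw_i\ge\sqrt m/C\gg\sqrt d$. By Lemma 1, the top $r$ eigenvalues of $\sum_iw_ig_ig_i^\top$ sum to
$$r\sum_iw_i+r\sqrt d\,K(w)=(1+o_P(1))\,r\sum_iw_i,$$
uniformly in $w$. The trace is $(1+o_P(1))\,d\sum_iw_i$, because $m=o(d^2)$ implies $\max_i|\|g_i\|^2/d-1|=o_P(1)$. As $\limsup r/d<\eta$, the selected rank is $r$ with high probability, for all such $w$.

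**Inflation.** All anchor scores are equal, so $\omega^{(0)}$ is uniform and the pilot has rank $r$. By (9), the refined weights lie in $[\lambda/m,C/m]$. The final rank is then $r$ as well, and $c\delta\le\sqrt d\,w_i\le C\delta$ for every $i$.

Apply Theorem 1(i) with a sufficiently small $\tau<\alpha/2$. All but $\tau m$ points have $c'\delta\le\xi_i\le C'\delta$, so the criterion applies. ∎

### A.6 Proof of Proposition 1

Keep $\delta=\sqrt{d/m}$. We have $\sum_i\|g_i\|^2=md+O_P(\sqrt{md})$ and $K(\mathbf 1/\sqrt m)=\kappa+o_P(1)$. Therefore
$$\kappa\varrho(P)=\frac1{\sqrt{md}}\sum_i\xi_i(P)+o_P(1).$$

(i) Fix $t>0$ and let $J=\{i:\xi_i>t\delta\}$. Lemma 1 holds uniformly over weights, so
$$\kappa\varrho(P)\le t+K(\mathbf 1_J/\sqrt m)+o_P(1)=t+\kappa\sqrt{|J|/m}+o_P(1).$$
For small $t$, this gives $|J|\ge(1-\alpha+c)m$ with high probability. Theorem 1(ii), applied with $\sqrt\delta$ in place of $\delta$, shows that at most $m\delta=o(m)$ points have $\xi_i>1$. The collapse criterion applies.

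(ii) Use the leading eigenprojector of the first $n=\lceil\varrho_0^2m\rceil$ gradients. By Lemma 1, those points contribute $\kappa\varrho_0+o_P(1)$ to $\sum_i\xi_i/\sqrt{md}$. The remaining contribution has mean zero and variance at most $2/(rd)$. So $\varrho(P)\to\varrho_0$.

The other $m-n$ guide points are exchangeable with the new point, and $\widehat\ell$ is at most their $j$th smallest density. Miscoverage is thus at most $j/(m-n+1)\to\alpha/(1-\varrho_0^2)$. ∎

### A.7 Proof of Theorem 4

Now $\delta=(d/m)^{1/3}$. Thus $d/\delta^2=m\delta$, $m^{-1/2}=o(\delta)$, and the probability in (8) is $o(\delta)$.

Define $z$ by $\Pr\{|Y|>z\}=\alpha$. Since $\alpha\le0.15$, we have $z^2>2$. Let $F$ be the distribution function of $\varphi_2(Y)$ and put $\ell_0=\varphi_2(z)$. Then $F(\ell_0)=\alpha$, and $F$ has a positive continuous density near $\ell_0$. Let $\Delta$ be the coverage loss conditional on the fitted region, so that $L=\mathbb E\Delta$.

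**Upper bound.** Let $f$ be the fraction of guide points with $|\widehat p(Y_i\mid X_i)-\varphi_2(Y_i)|>4\delta$. Let $f'$ be the conditional probability of the same event for the new point. Let $k_m$ be the Kolmogorov distance between $F$ and the empirical law of the $\varphi_2(Y_i)$. The definition of $\widehat\ell$ gives
$$F(\widehat\ell-4\delta)\le\alpha+f+k_m+1/m,\qquad F(\widehat\ell+4\delta)\ge\alpha-f-k_m-1/m.$$
The conditional miscoverage lies between $F(\widehat\ell-4\delta)-f'$ and $F(\widehat\ell+4\delta)+f'$. Consequently
$$|\Delta|\le C(\delta+f+f'+k_m).$$
This follows from the density of $F$ when the bracket is small, and is trivial otherwise.

Theorem 1(ii) and (8) give $\mathbb E(f-\delta)_+=o(\delta)$ and $\mathbb Ef'=o(\delta)$. Also $\mathbb Ek_m=O(m^{-1/2})$. Uniformly over subspace rules, therefore,
$$\mathbb E\big(|\Delta|-C\delta\big)_+=o(\delta).\tag{10}$$
This proves (i).

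**Size of the weights.** For (ii), let $\psi_i=\exp\{-(s_i-q_0)^2/2\delta^2\}$. This is a unimodal function of $|Y_i|$, bounded by one, with its peak at $z+O_P(m^{-1/2})$. Its empirical mean differs from its population mean by at most $2k_m=o_P(\delta)$. With high probability, the following statements hold.

- We have $\sum_i\psi_i\asymp m\delta$ and $\psi_i(Y_i^2+Y_i^4)\le C$ for every $i$.
- The band $\mathcal B=\{i:\big||Y_i|-z\big|\le\delta\}$ has size $\asymp m\delta$, and $\psi_i\ge c$ on it.
- We have $\sum_iY_i^4\le Cm$ and $\max_iY_i^2\le4\log m\le C/\delta$. The last inequality uses (2).

Together with (9), these give
$$\omega_iY_i^2\le C\Big(\frac{\psi_iY_i^2}{m\delta}+\frac{Y_i^2}m\Big)\le\frac C{m\delta}\ \text{ for all }i,\qquad\omega_iY_i^2\ge\frac c{m\delta}\ \text{ on }\mathcal B.$$
Squaring the first upper bound and summing, and using the lower bound on $\mathcal B$, gives $\sum_i(\omega_iY_i^2)^2\asymp1/(m\delta)$. Since $\sqrt{d/(m\delta)}=\delta$, the numbers $v_i=2+\kappa\sqrt d\,w_i$ satisfy
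$$2\le v_i\le2+C\delta\ \text{ for all }i,\qquad v_i\ge2+c\delta\ \text{ on }\mathcal B.$$

**Movement of the threshold.** The derivative
$$\partial_v\varphi_v(y)=\varphi_v(y)\,\frac{y^2-v}{2v^2}$$
is bounded below by a positive constant near $(v,y)=(2,z)$. If $|Y_i|\le z-\delta$, then
$$\varphi_{v_i}(Y_i)\ge\varphi_{v_i}(z-\delta)\ge\varphi_2(z-\delta)\ge\ell_0+c\delta.$$
If $z-\delta\le|Y_i|\le z+a\delta$ with $0<a<1$, then $i\in\mathcal B$, and
$$\varphi_{v_i}(Y_i)\ge\varphi_2(Y_i)+c\delta\ge\ell_0+(c-a)\delta.$$
Fix $a$ small enough that both bounds are at least $\ell_0+a\delta$. The number of points with $|Y_i|\le z+a\delta$ is
$$m\{1-\alpha+2\varphi(z)a\delta\}+o_P(m\delta).$$

Apply Theorem 1(i) and (8) with a sufficiently small $\tau<\min\{a/4,\varphi(z)a\}$. All but $(\tau+o_P(1))m\delta$ points satisfy
$$\widehat p(Y_i\mid X_i)\ge\varphi_{v_i}(Y_i)-2\tau\delta.$$
With high probability, at least $m+1-j$ guide densities are therefore at least $\ell_0+a\delta/2$. Hence $\widehat\ell\ge\ell_0+a\delta/2$.

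By (8), the conditional miscoverage is then at least $F(\ell_0+a\delta/4)-o_P(\delta)$. Thus $\Pr\{\Delta\ge c\delta\}\to1$. Each candidate is a subspace rule, so (10) controls the remaining event:
$$L\ge c\delta\Pr\{\Delta\ge c\delta\}-C\delta\Pr\{\Delta<c\delta\}-o(\delta)\ge c\delta/2.\qquad∎$$
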